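# Invisible functional covariates in the centered autologistic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim, Kaiser and Dai relate a spatially dependent binary response to a functional covariate through a centered autologistic model with dependence parameter $\eta$. We ask whether the response can be independent of the covariate even though the covariate has a large effect on the linear predictor. For four-nearest neighborhoods on the square lattice and $\eta\ge0$, we show that this happens for some stationary covariate if and only if $\eta>1$. For every $\eta>1$ we construct such a covariate as an exponentially local function of independent variables. The data then have exactly the distribution of a model with zero slope function. A covariate with finite dependence range $r$ cannot be hidden exactly. However, for bounded predictors and a fixed effect size in an explicit range, the worst-case number of replicated lattices needed to detect the effect is bounded in $r$ when $|\eta|\le1$ and is $e^{\Theta(r)}$ when $\eta>1$. The main step is to prove that axis-parallel interfaces of the mean-field Ising equations on this lattice are pinned at every temperature below the mean-field critical one.

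## 1. Introduction

The autologistic model of Besag (1974) is a basic tool for binary data on a lattice. Its centered version (Caragea and Kaiser, 2009; Kaiser, Caragea and Furukawa, 2012) is meant to separate two kinds of structure. Covariates determine probabilities $\kappa_i$ that describe the large scale, and a parameter $\eta$ describes local dependence. Kim, Kaiser and Dai (2024) let $\kappa_i$ depend on a curve $X_i$ through a slope function $\beta$. They develop composite likelihood inference for $\beta$, and they read $\beta$ as the relationship between the curve and the response.

That reading presumes that a covariate which moves $\kappa_i$ also moves the response. In the uncentered model this is automatic. In the centered model, $X_i$ enters the conditional distribution at its own site and also, for $\eta>0$ with the opposite sign, those at the neighboring sites. Our question is whether these contributions can cancel at every site at once.

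Earlier work on centering addresses related points. Kaiser (2007) proposed a *standard bound* on the dependence parameter, meant to keep $\kappa_i$ close to the marginal mean. For binary responses with four neighbors the bound is $1$. Above it, it is elementary that three constant predictors can give the same model. Wolters (2017) and Carter and Calder (2026) describe counterintuitive behavior of the centered model. Work on spatial confounding, such as Paciorek (2010) and Tang, Li and Li (2026), concerns an unobserved field correlated with the covariate. In our setting nothing is unobserved, the model is correctly specified, and $\eta$ may be known. We know of no earlier result on the complete cancellation of a weakly dependent covariate effect.

We show that the standard bound is the exact threshold for this cancellation. Above it, any arrangement of large disjoint squares can be drawn in the field $\kappa$ without changing the distribution of the responses. Placing the squares at random gives a stationary covariate, with exponentially decaying dependence, whose effect cannot be detected from any amount of data. For finitely dependent covariates, the worst-case cost of detection changes at the same point from bounded to exponential in the dependence range.

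The cancellation condition is the naive mean-field equation of a homogeneous Ising model. Its one-dimensional reduction was studied as an area-preserving map by Pandit and Wortis (1982). Our patterns exist because the lattice *pins* interfaces. For bistable lattice equations, pinning and spatial chaos are classical under weak coupling or for special nonlinearities (Keener, 1987; Mallet-Paret and Chow, 1995), and pinning holds under a generic condition (Hoffman and Mallet-Paret, 2010). It fails for certain nonlinearities (Hupkes, Pelinovsky and Sandstede, 2011). Reaching every $\eta>1$ therefore requires an argument specific to the logistic function.

For entire maps, the obstruction to pinning is excluded by a theorem of Ushiki (1980). Our map has logarithmic branch points, so that theorem does not apply. We borrow its idea of continuing a family of interfaces into the complex plane. The new ingredient is a maximum principle that keeps the continuation away from the branch cuts.

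Section 2 describes the model, and Section 3 states the results. Section 4 gives an illustration and Section 5 contains concluding remarks. All proofs are in Sections S1–S3 of the supplement that follows.

## 2. Model

We recall the model in Section 2.1 and define invisibility in Section 2.2.

### 2.1. Review of the Binary Conditional Model

Sites $i$ belong to $\mathbb Z^2$ or to a square torus, and $N_i$ is the set of the four nearest neighbors of $i$. Each site carries a response $Y_i\in\{0,1\}$ and a curve $X_i\in\mathcal L_2(\mathcal T)$. For parameters $(\eta,\alpha,\beta)$, the full conditional distributions are given by

$$
\operatorname{logit}\mathsf P(Y_i=1\mid y_j,\ j\ne i;\ X)=\xi_i+\eta\sum_{j\in N_i}(y_j-\kappa_j),
\qquad \xi_i=\operatorname{logit}\kappa_i=\alpha+\langle\beta,X_i\rangle. \tag{1}
$$

We call $\xi$ the *predictor*. On $\mathbb Z^2$, responses are observed on a finite nonempty set $D$, with arbitrary fixed values outside $D$. In that case, and on a torus, (1) determines the joint distribution of the responses given $X$.

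### 2.2. Invisible Predictors

Put $J=\eta/4$ and $m_i=2\kappa_i-1=\tanh(\xi_i/2)$, and define

$$
b(m)_i=\operatorname{artanh}m_i-J\sum_{j\in N_i}m_j .
$$

The logit in (1) equals $2b(m)_i+\eta\sum_{j\in N_i}(y_j-\tfrac12)$. With $s_i=2y_i-1$, the joint mass function is therefore proportional to

$$
\exp\Big\{\sum_{i\in D}b(m)_is_i+J\sum_{\{i,j\}}s_is_j\Big\}, \tag{2}
$$

where the second sum runs over neighboring pairs that meet $D$.

Two predictors are *equivalent* if they give the same full conditionals, that is, the same field $b(m)$. A predictor is *invisible* if it is equivalent to a nonrandom constant $\alpha_0$. In that case $(\eta,\alpha,\beta)$ and $(\eta,\alpha_0,0)$ give the same distribution of the data, and the responses are independent of $X$.

## 3. Identifiability and Detection

Section 3.1 fixes notation, and Section 3.2 gives the results.

### 3.1. Notation

Write $|i|=\max(|i_1|,|i_2|)$ and $\Lambda_t=\{i:|i|\le t\}$. A set $Z\subset\mathbb Z^2$ is an *$R$-packing* if the squares $z+\Lambda_R$, $z\in Z$, are disjoint. For a random variable $U$, let $\|U\|_2=(\mathsf EU^2)^{1/2}$.

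On the constant field $x$, the map $b$ takes the value

$$
g(x)=\operatorname{artanh}x-\eta x .
$$

For $\eta>1$, the odd function $g$ has exactly three zeros, $0$ and $\pm m_*$, with $g'(\pm m_*)>0$. It is positive exactly on $(-m_*,0)\cup(m_*,1)$. We set $\kappa^\pm=(1\pm m_*)/2$.

A random field is *$r$-dependent* if its restrictions to any two sets at distance greater than $r$ are independent. A covariate field is *exponentially local* if it has the following two properties:

- It has the form $X_i=F\big((\zeta_{i+j})_{j\in\mathbb Z^2}\big)$ with iid $\zeta_j$.
- Any change of the $\zeta_j$ with $|j-i|>r$ changes $X_i$ by at most $Ce^{-cr}$ in norm.

Such a field is stationary. The condition is a spatial, uniform version of $L^p$-$m$-approximability, the weak dependence notion of Hörmann and Kokoszka (2010) for functional data.

### 3.2. Main Results

We begin with the elementary side of the threshold.

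**Proposition 1.** *Let $|\eta|\le1$, and let $m,m'$ be jointly stationary fields with values in $(-1,1)$, on $\mathbb Z^2$ or a torus. Then*

$$
\|b(m)_0-b(m')_0\|_2\ \ge\ (1-|\eta|)\,\|m_0-m_0'\|_2+\tfrac1{12}\|m_0-m_0'\|_2^3 .
$$

*In particular, a stationary invisible predictor is almost surely constant, and equivalent nonrandom predictors on a torus are equal.*

As soon as $\eta$ exceeds $1$, a single null model is equivalent to a large family of patterns.

**Theorem 1.** *Let $\eta>1$ and $\delta>0$. There exist $\alpha_0\in(-\delta,0)$, an integer $R\ge1/\delta$, and constants $C<\infty$ and $\theta\in(0,1)$ with the following property. To every $R$-packing $Z$ one can assign a predictor $\xi^Z$, in a way that commutes with translations, so that:*

*(a) $\xi^Z$ is equivalent to the constant $\alpha_0$.*

*(b) $\kappa^-\le\kappa_i^Z\le\kappa^++\delta$ for all $i$. On each square $z+\Lambda_R$, $z\in Z$, the average of $|\kappa_i^Z-\kappa^+|$ is at most $\delta$. Outside the squares, $|\kappa_i^Z-\kappa^-|\le\delta$.*

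*(c) If two packings $Z$ and $Z'$ agree on $i+\Lambda_t$, then $|\xi_i^Z-\xi_i^{Z'}|\le C\theta^t$.*

An untruncated functional covariate can realize all of these patterns with one set of curves.

**Corollary 1.** *Let $\eta>1$. There is an integer $L$ such that the following holds on every torus of side $S\ge L$. If the curves $X_i$ are linearly independent, then for any $\alpha$ there are at least $2^{\lfloor S/L\rfloor^2}$ slope functions, with pairwise different fields $\kappa$, that all give the response distribution of one model with $\beta=0$.*

Linear independence holds almost surely for iid Gaussian curves whose covariance operator has infinite rank. The slope functions in Corollary 1 depend on the observed curves. In the next theorem $\beta$ is fixed in advance and the curves are random, so new curves may be drawn for each replicate of the lattice.

**Theorem 2.** *Let $\eta\ge0$. A stationary covariate field on $\mathbb Z^2$ with an invisible predictor and $\operatorname{var}(\kappa_0)>0$ exists if and only if $\eta>1$.*

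*Moreover, let $\eta>1$, $\delta>0$ and $\beta\ne0$. There exist a mean-zero, exponentially local covariate field $X$, an intercept $\alpha$, and $\alpha_0\in(-\delta,0)$ such that:*

*(a) For every $D$ and all boundary values, $(X,Y_D)$ has the same distribution under $(\eta,\alpha,\beta)$ and $(\eta,\alpha_0,0)$. In particular, $Y_D$ is independent of $X$.*

*(b) Under $(\eta,\alpha,\beta)$, the law of $\kappa_0$ is within $1$-Wasserstein distance $\delta$ of the law with mass $3/4$ at $\kappa^-$ and mass $1/4$ at $\kappa^+$.*

**Remark 1.** Let $\xi^{[1]},\xi^{[2]},\dots$ be independent copies of the predictor in Theorem 2, and let $\{\phi_j\}$ be an orthonormal basis. The curves $X_i=\sum_j2^{-j}(\xi_i^{[j]}-\alpha)\phi_j$ have independent scores and, for small $\delta$, an injective covariance operator. Each of the orthogonal slope functions $2^j\phi_j$ is indistinguishable from $0$. Theorem 1 of Kim et al. (2024) gives conditions under which the composite score has *some* consistent root. In this example, no rule for choosing a root can be consistent at all parameter values.

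**Remark 2.** The notion of weak dependence matters. For $\eta\neq0$, the equation $b(m)=h$ can be solved column by column. An invisible $\xi_0$ is therefore a function of $\{\xi_i:i_1<-r\}$ for every $r$. Unless it is constant, such a predictor is not finitely dependent, and it is not strongly mixing between a site and a half-plane. A similar gap between locality and strong mixing appears in Andrews (1984).

Finite dependence thus rules out exact invisibility, and we now measure how much protection it gives. Fix $\eta$, $D$, the boundary values, and constants $M,v>0$. Consider all tests of $(\eta,\alpha_0,0)$ against $(\eta,\alpha,\beta)$ in which $X$ is stationary and $r$-dependent and

$$
|\alpha_0|\le M,\qquad |\xi_0|\le M\ \text{ a.s.},\qquad \operatorname{var}(\kappa_0)\ge v .
$$

Here $\xi$ and $\kappa$ refer to the alternative. Let $N(r)$ be the least $N$ such that each of these problems has a test, based on $N$ independent copies of $(X,Y_D)$, whose two error probabilities sum to at most $1/2$. The test may use both parameter values and the law of $X$.

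**Theorem 3.** *(a) If $|\eta|\le1$, then $\sup_rN(r)<\infty$.*

*(b) If $\eta>1$, $M>\operatorname{logit}\kappa^+$ and $v<3m_*^2/16$, then there are constants $0<c<C<\infty$ such that $e^{cr}\le N(r)\le e^{Cr}$ for all large $r$.*

The constructions above the threshold rest on the following proposition. A sequence $(p_k)_{k\in\mathbb Z}$ can be viewed as a field that depends on one coordinate. Then

$$
b(p)_k=\operatorname{artanh}p_k-J(p_{k-1}+2p_k+p_{k+1}).
$$

**Proposition 2.** *For every $\eta>1$ there is a nondecreasing sequence $p$ in $(-1,1)$ with $\inf_kb(p)_k>0$, which equals a constant $p_-<0$ for all large negative $k$ and a constant $p_+>m_*$ for all large positive $k$.*

A positive external field favors the positive phase of the mean-field equations. Proposition 2 provides a barrier that this phase cannot cross when the field is small. This is the sense in which interfaces are pinned.

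## 4. An Illustration

Kim et al. (2024) simulate values of $\eta$ up to $1.2$, and report from experience that degenerate behavior sets in beyond that value. At $\eta=1.2$ we have $m_*\approx0.659$, so $\kappa^-\approx0.17$ and $\kappa^+\approx0.83$.

The covariate of Theorem 2 then raises $\kappa_i$ from about $0.17$ to about $0.83$ on about a quarter of the sites. The nominal odds ratio exceeds $20$. Yet the responses are independent of the covariate and follow a model with constant $\kappa_i\approx1/2$.

Our proof gives no explicit value for the patch size $R$, and we expect $R$ to be very large when $\eta$ is near $1$. The example makes no claim about small lattices, and it does not contradict simulations with independent covariates.

## 5. Concluding Remarks

For four-nearest neighborhoods and positive dependence, the standard bound is exactly the limit up to which the centered model identifies its large-scale structure for every stationary covariate. Beyond it, identification depends on the law of the covariate, and exponentially decaying dependence is not enough. This bears on a problem raised by Kim et al. (2024): separating spatial structure in the covariates from direct dependence among the responses.

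Two cases remain open. We have not determined whether exponentially local invisible covariates exist for $\eta<-1$. Also, the proof of Proposition 2 uses the weights $(1,2,1)$ in $b(p)$ and does not cover eight-nearest neighborhoods, for which the weights are $(3,2,3)$.

## Supplement: Proofs

Define

$$
(T_hm)_i=\tanh\Big(h+J\sum_{j\in N_i}m_j\Big).
$$

For $\eta>0$ this map preserves the pointwise order and increases with $h$. The inequality $b(m)\ge h$ is equivalent to $T_hm\le m$. It is therefore preserved by applying $T_h$ and by taking pointwise infima. Similarly, $b(m)\le h$ is equivalent to $T_hm\ge m$.

### S1. Proof of Proposition 2

Let $\eta>1$, let $\mathbb H$ be the open upper half-plane, and let $\Omega=\mathbb C\setminus\{x\in\mathbb R:|x|\ge1\}$. The principal branch of $\operatorname{artanh}$ is holomorphic on $\Omega$ and bounded near infinity. It maps $\mathbb H$ onto the strip $0<\operatorname{Im}u<\pi/2$. We study the recursion

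$$
J(x_{k-1}+2x_k+x_{k+1})=\operatorname{artanh}x_k,
\qquad\text{equivalently}\qquad
J(x_{k+1}-2x_k+x_{k-1})=g(x_k). \tag{3}
$$

Since $g'(-m_*)>0$, its linearization at $-m_*$ has multipliers $\lambda>1$ and $1/\lambda$. We use two classical results.

**Local unstable manifold.** The holomorphic Hadamard–Perron theorem (Ilyashenko and Yakovenko, 2008, §7) and Koenigs linearization (Milnor, 2006, §8) give a disc $\mathbb D=\{|z|<\rho\}$ and an injective holomorphic function $\varphi$ on it with the following properties:

- $\varphi$ is real on the real axis, $|\varphi|<1$, $\varphi(0)=-m_*$ and $\varphi'(0)=1$.
- The sequence $\varphi(\lambda^kz)$ satisfies (3) as long as the arguments lie in $\mathbb D$.
- Every solution $(x_k)_{k\le0}$ that stays close enough to $-m_*$ has this form.

Because $\varphi$ is real and injective, $\operatorname{Im}\varphi(z)$ has the sign of $\operatorname{Im}z$, and $\varphi'>0$ on the real diameter. By the symmetry $x_k\mapsto-x_{-k}$, solutions that stay close to $m_*$ from some index on have the form $-\varphi(\lambda^{-k}w)$ from that index on.

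**Radó's theorem** (Rudin, 1987, Theorem 12.14). A continuous function on a plane domain that is holomorphic off its zero set is holomorphic.

For $z\in\mathbb C$, define the *orbit* of $z$ by $x_k(z)=\varphi(\lambda^kz)$ when $\lambda^kz\in\mathbb D$, and continue by (3) as long as the terms lie in $\Omega$. Each $x_k$ is holomorphic on the open set where it is defined, and $x_k(\lambda z)=x_{k+1}(z)$.

**Lemma S1.** *There is $z>0$ whose orbit, at some step, strictly decreases or exceeds $m_*$.*

*Proof.* Suppose not. Then for every $z>0$ the orbit is defined for all $k$, is nondecreasing, and converges to a zero of $g$ in $(-m_*,m_*]$. The limit is not $0$, because by (3) the positive increments cannot decrease while $x_k\in[-m_*,0]$. So the limit is $m_*$.

Call $z\in\mathbb C$ *connecting* if its whole orbit lies in $\Omega$ and, for some $w=w(z)$,

$$
x_k(z)=-\varphi(\lambda^{-k}w) \tag{4}
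$$

for all large $k$. Running (3) backwards shows that (4) then holds whenever $\lambda^{-k}w\in\mathbb D$. We will use the following continuation principle.

> **(C)** Suppose that the orbit of $z$ lies in $\Omega$, and that $z$ is a limit of connecting points $z_\nu\ne z$ with $w(z_\nu)$ bounded. Then all points near $z$ are connecting, and $w$ is holomorphic near $z$.

To prove it, choose $k$ with $|\lambda^{-k}w(z_\nu)|<\rho/2$ for all $\nu$. The functions $\varphi^{-1}(-x_k)$ and $\lambda\varphi^{-1}(-x_{k+1})$ are holomorphic near $z$ and agree at the points $z_\nu$. Hence they agree near $z$, and (4) holds there with $w=\lambda^k\varphi^{-1}(-x_k)$.

*Step 1: the real orbits increase with $z$.* Every $z>0$ is connecting. If $x_k(z)$ is close to $m_*$, then for all positive $z'$ near $z$, monotonicity keeps $x_j(z')$ close to $m_*$ for all $j\ge k$. Thus $w$ is locally bounded on $(0,\infty)$, and by (C) it is holomorphic near $(0,\infty)$.

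On $(0,\infty)$ we have $w>0$ and $w(\lambda z)=w(z)/\lambda$. If $w'(z)=0$, then $x_k'(z)=0$ for all large $k$. Differentiating (3) extends this to all $k$, which is false for very negative $k$. Hence $w'<0$.

Put $\psi=x_0$ on $(0,\infty)$. It equals $\varphi(z)$ for small $z$ and $-\varphi(w(z))$ for large $z$, so $\psi'>0$ outside a compact subinterval. We now use the sliding method of Berestycki and Nirenberg (1991). Let

$$
A=\{t\in(1,\lambda]:\ \psi(tz)\ge\psi(z)\text{ for all }z>0\}.
$$

This set is closed in $(1,\lambda]$ and contains $\lambda$. If $t\in A$ and equality holds at $z$, then (3) forces equality at $z/\lambda$, then at $z/\lambda^2$, and so on. This contradicts $\psi'>0$ near $0$, so the inequality is strict. Since only a compact range of $z$ needs to be checked, $A$ is also open.

Thus $A=(1,\lambda]$ and $\psi'\ge0$. The numbers $x_k'(1)$ are nonnegative and solve the linearization of (3), so if one vanished, all would. Hence $x_k'(1)>0$ for every $k$.

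*Step 2: complex orbits.* Let $G$ be the set of $z\in\mathbb H$ that have a neighborhood on which all points are connecting, all orbits lie in $\mathbb H$, and $w$ is holomorphic. The set $G$ is open, and (4) gives $\operatorname{Im}w<0$ on $G$.

All points of $\mathbb H$ near $1$ belong to $G$. Indeed, the terms with very negative $k$ lie in $\mathbb H$ because $z$ does. Those with large $k$ lie in $\mathbb H$ because $w'(1)<0$. The finitely many others lie in $\mathbb H$ because $x_k'(1)>0$.

Taking imaginary parts in (3) gives

$$
0<J\operatorname{Im}x_k(z)<\pi/4\qquad(z\in G,\ k\in\mathbb Z). \tag{5}
$$

*Step 3: if $z_\nu\in G$, $z_\nu\to z\in\mathbb H$, and $w(z_\nu)$ is bounded, then $z\in G$.* We may assume $z_\nu\ne z$. By (4) and the definition of the orbit, there is $k_0$ such that $|x_k(z_\nu)|<1$ for all $|k|\ge k_0$ and all $\nu$.

We first show that the remaining terms are bounded. Otherwise, along a subsequence,

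$$
M_\nu=\max_{|k|<k_0}|x_k(z_\nu)|\to\infty,\qquad x_k(z_\nu)/M_\nu\to t_k .
$$

The sequence $t$ is nonzero and finitely supported, and it is real by (5). If $t_k\ne0$, then $\operatorname{artanh}x_k(z_\nu)$ stays bounded, so (3) gives $t_{k-1}+2t_k+t_{k+1}=0$. Therefore

$$
\sum_k(t_k+t_{k+1})^2=\sum_kt_k(t_{k-1}+2t_k+t_{k+1})=0 .
$$

This forces $t=0$, a contradiction.

Along a subsequence we thus have $x_k(z_\nu)\to a_k\in\mathbb C$ for every $k$, and

$$
\operatorname{artanh}x_k(z_\nu)\to u_k:=J(a_{k-1}+2a_k+a_{k+1}).
$$

These limits satisfy $a_k=\tanh u_k$, $0\le\operatorname{Im}u_k\le\pi/2$ and $0\le J\operatorname{Im}a_k\le\pi/4$. Moreover, $a_k\in\mathbb H$ if and only if $0<\operatorname{Im}u_k<\pi/2$.

For very negative $k$ we have $a_k=\varphi(\lambda^kz)\in\mathbb H$. Suppose that $k$ is the first index with $a_k$ real. Since $a_{k-1}\in\mathbb H$,

$$
0<2J\operatorname{Im}a_{k-1}\le\operatorname{Im}u_{k-1}<\pi/2 .
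$$

It follows that

$$
0<\operatorname{Im}u_k=J\operatorname{Im}a_{k-1}+J\operatorname{Im}a_{k+1}<\frac\pi4+\frac\pi4 .
$$

Thus $a_k\in\mathbb H$, a contradiction.

So $(a_k)$ lies in $\mathbb H$ and solves (3), and it is the orbit of $z$. By (C), points near $z$ are connecting and $w$ is holomorphic there. By (4), $\operatorname{Im}w(z)<0$. Both tails of nearby orbits therefore lie in $\mathbb H$, and the finitely many other terms do so by continuity. Hence $z\in G$.

*Step 4: $G=\mathbb H$.* Define $\Psi=1/w$ on $G$ and $\Psi=0$ on $\mathbb H\setminus G$. By Step 3, $\Psi$ is continuous, and by Radó's theorem it is holomorphic. Its imaginary part is a nonnegative harmonic function that is positive on $G$, and so is positive everywhere. Hence $G=\mathbb H$.

*Step 5: the contradiction.* Take $z<0$. Its orbit starts below $-m_*$ and is decreasing. By (3) it is concave while it remains in $(-1,-m_*)$, so there is a first $k$ with $x_k(z)\le-1$.

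The function $x_k$ is holomorphic near $z$, is real on the real axis, and maps nearby points of $\mathbb H$ into $\mathbb H$. Hence $x_k'(z)>0$. After moving $z$ slightly to the left, we have $x_k(z)<-1$, while all earlier terms remain in $(-1,1)$.

Now let $z'\to z$ within $\mathbb H$. Then $\operatorname{Im}x_{k-1}(z')$ and $\operatorname{Im}x_k(z')$ tend to $0$, whereas $\operatorname{Im}\operatorname{artanh}x_k(z')\to\pi/2$. By (3), $J\operatorname{Im}x_{k+1}(z')\to\pi/2$. This contradicts (5). ∎

*Proof of Proposition 2.* Take the orbit $(x_k)$ of Lemma S1, and let $n$ be the first index such that $x_{n+1}>m_*$ or $x_{n+1}<x_n$. Up to index $n$ the orbit is nondecreasing and lies in $(-m_*,m_*]$.

We perturb it to obtain strict inequalities. Choose $c>0$ with $g'\ge c$ near $-m_*$, and a sufficiently negative index $k_1<n$. For a sign $\sigma$ and a small $\varepsilon>0$, put $\tilde x_k=x_k+\sigma\varepsilon$ for $k\le k_1$. Then

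$$
\sigma\,b(\tilde x)_k=\sigma\{g(x_k+\sigma\varepsilon)-g(x_k)\}\ge c\varepsilon\qquad(k<k_1).
$$

Define the later terms by requiring $\sigma\,b(\tilde x)_k=c\varepsilon$ for $k_1\le k\le n$. As $\varepsilon\to0$, $\tilde x_k\to x_k$ uniformly in $k\le n+1$.

*Case 1: $x_{n+1}>m_*$.* Take $\sigma=+1$ and $a\in(m_*,\min\{1,x_{n+1}\})$. Put $p_k=\tilde x_k$ for $k\le n$ and $p_k=a$ for $k>n$. For small $\varepsilon$ we have $\tilde x_n<a<\tilde x_{n+1}$, so $b(p)\ge\min\{c\varepsilon,g(a)\}>0$.

*Case 2: $x_{n+1}<x_n$.* Take $\sigma=-1$, and let $a=\tilde x_{n'}$ be the maximum of $\tilde x_k$ over $k\le n$. For small $\varepsilon$ we have $a>-m_*$ and $\tilde x_{n'\pm1}\le a$. Hence $g(a)\le b(\tilde x)_{n'}\le-c\varepsilon$, which forces $a>0$. The sequence $\hat x_k=\tilde x_{\min(k,n')}$ satisfies $b(\hat x)\le-c\varepsilon$. Put $p_k=-\hat x_{-k}$.

In both cases $p$ takes values in a compact subset of $(-1,1)$ and satisfies $\inf b(p)>0$. Its limit at $-\infty$ is negative, and its limit at $+\infty$ exceeds $m_*$. Replacing $p_k$ by $\inf_{j\ge k}p_j$, an infimum of translates, preserves these properties and makes $p$ nondecreasing. Finally, make $p$ constant on each side of a long interval. This is a uniformly small change, so $\inf b(p)$ remains positive. ∎

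### S2. Proofs of Theorem 1 and Corollary 1

We construct one patch by the method of sub- and supersolutions, and then join copies of it by a contraction argument. We may assume that $\delta$ is small.

*Step 1: normalizing the barrier.* For small $h>0$, the equation $g=h$ has roots $a_-(h)<a_0(h)<0<a_+(h)$. They tend to $-m_*$, $0$ and $m_*$ as $h\downarrow0$. Take $p$ from Proposition 2 and a small $h_1\in(0,\inf b(p))$. Then $p_-\in(a_-(h_1),a_0(h_1))$ and $p_+>a_+(h_1)$.

Under iteration of $T_{h_1}$, the sequence $p$ stays nondecreasing and eventually constant, and its two end values decrease to $a_\mp(h_1)$. After finitely many iterations and a shift, we may therefore assume that $b(p)\ge h_1$ and

$$
p_k=p_-\in(-m_*,-m_*+\delta)\quad(k\le0),\qquad p_k=p_+\in(m_*,m_*+\delta)\quad(k\ge K).
$$

We may also assume that $2\operatorname{artanh}a_0(h)>-\delta$ for $0<h\le h_1$. Since $\delta$ is small, $\gamma:=1/(1-p_-^2)>\eta$. On $[-m_*,p_-]$ the derivative of $\operatorname{artanh}$ is at least $\gamma$, and this interval contains $a_-(h)$ for $0<h\le h_1$.

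All fields below take values in $[-m_*,p_+]$. We let $\ell$ be a large integer. Constants $c,C$ depend on neither $\ell$ nor $Z$ until $\ell$ is fixed in Step 5.

*Step 2: a single patch.* The field $Q_i=p_{\ell+K-|i|}$ is the minimum of four one-dimensional barriers, so $b(Q)\ge h_1$. It equals $p_+$ on $\Lambda_\ell$ and $p_-$ outside $\Lambda_{\ell+K}$.

Let $U'=g$, so that $U$ is minimal at $\pm m_*$. Among fields with values in $[-m_*,m_*]$ that equal $-m_*$ outside $\Lambda_\ell$, let $q$ minimize

$$
\sum_{i\in\Lambda_\ell}\Big\{U(q_i)-\frac{h_1}2q_i\Big\}+\frac J2\sum_{\{i,j\}}(q_i-q_j)^2 ,
$$

where the second sum runs over neighboring pairs. The partial derivative in $q_i$ is $b(q)_i-h_1/2$. Hence $b(q)_i\le h_1/2$ wherever $q_i>-m_*$. Wherever $q_i=-m_*$, we have $b(q)_i\le g(-m_*)=0$. Comparison with the field equal to $m_*$ on $\Lambda_\ell$ gives

$$
\sum_{i\in\Lambda_\ell}(m_*-q_i)\le C\ell. \tag{6}
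$$

Since $q\le Q$, for each $h\in[h_1/2,h_1]$ the iterates $T_h^kq$ increase to a field $m^h$ with $b(m^h)=h$ and $q\le m^h\le Q$. This field is nondecreasing in $h$.

For $i\notin\Lambda_{\ell+K}$, subtracting the equations for $m^h$ and $a_-(h)$ gives $\gamma|m_i^h-a_-(h)|\le J\sum_{j\in N_i}|m_j^h-a_-(h)|$. By induction,

$$
|m_i^h-a_-(h)|\le2(\eta/\gamma)^{|i|-\ell-K}. \tag{7}
$$

*Step 3: choosing $h$.* Divide $[h_1/2,h_1]$ into $\ell^5$ intervals of length $\varepsilon=h_1/(2\ell^5)$. The sum of $m_i^h$ over $\Lambda_{\ell+K}$ increases by at most $C\ell^2$ in total. So on one of the intervals, say $[h',h'']$, it increases by at most $C\ell^{-3}$.

Put $d=m^{h''}-m^{h'}\ge0$. Then $d\le C\ell^{-3}$ on $\Lambda_{\ell+K}$, and $\gamma d_i\le\varepsilon+\eta\sup d$ elsewhere. Since $\gamma>\eta$,

$$
\sup d\le C\ell^{-3}. \tag{8}
$$

By (7), the same bound holds for $a_-(h'')-a_-(h')$. Set

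$$
h=\frac{h'+h''}2,\qquad \alpha_0=2\operatorname{artanh}a_0(h),\qquad R=\ell+\lceil\sqrt\ell\,\rceil .
$$

*Step 4: many patches.* Let $Z$ be an $R$-packing. Define $\underline m_i=m^{h'}_{i-z}$ for $i\in z+\Lambda_R$, $z\in Z$, and $\underline m_i=a_-(h')$ elsewhere. Define $\overline m$ in the same way from $h''$.

By (7), the errors at the edges of the squares are $O((\eta/\gamma)^{\sqrt\ell})=o(\varepsilon)$, uniformly in $Z$. For large $\ell$ we therefore have

$$
b(\underline m)\le h-\varepsilon/4,\qquad b(\overline m)\ge h+\varepsilon/4. \tag{9}
$$

So $T_h$ maps the set $\mathcal I=\{m:\underline m\le m\le\overline m\}$ into itself.

Put $\omega=\overline m-\underline m$. By (8) and (9), $c\varepsilon\le\omega_i\le C\ell^{-3}$. Let $\gamma_i$ be the difference quotient of $\operatorname{artanh}$ between $\underline m_i$ and $\overline m_i$. Subtracting the inequalities in (9) gives

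$$
J\sum_{j\in N_i}\omega_j\le\gamma_i\omega_i-\varepsilon/2\le(1-c\ell^{-2})\gamma_i\omega_i .
$$

For $m\in\mathcal I$, the value $(T_hm)_i$ lies in $[\underline m_i,\overline m_i]$, an interval of length at most $C\ell^{-3}$. Hence $\{1-(T_hm)_i^2\}\gamma_i\le1+C\ell^{-3}$.

By the mean value theorem, $T_h$ is Lipschitz on $\mathcal I$ in the norm $\sup_i|f_i|/\omega_i$, with constant

$$
\theta=(1+C\ell^{-3})(1-c\ell^{-2}).
$$

For large $\ell$ we have $\theta<1$. Let $m^Z$ be the unique fixed point of $T_h$ in $\mathcal I$, and put $\xi^Z=2\operatorname{artanh}m^Z$. This construction commutes with translations.

*Step 5: the three properties.* We have $b(m^Z)=h=g(\tanh(\alpha_0/2))$, which is (a).

Outside the squares, $-m_*\le m_i^Z\le p_-$. On $z+\Lambda_R$ we have $q_{i-z}\le m_i^Z\le p_+$, and hence

$$
|m_i^Z-m_*|\le\delta+(m_*-q_{i-z}).
$$

By (6), and because $R/\ell\to1$, the average of the right side over the square is at most $2\delta$ for large $\ell$. Fix such an $\ell\ge1/\delta$. Since $\kappa=(1+m)/2$, (b) follows.

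Finally, $|m^Z-T_h^k\underline m|\le2\theta^k$ at every site, and $(T_h^k\underline m)_i$ depends only on $Z\cap(i+\Lambda_{k+R})$. If $Z$ and $Z'$ agree on $i+\Lambda_t$, then $|m_i^Z-m_i^{Z'}|\le4\theta^{t-R}$. Since $\operatorname{artanh}$ is Lipschitz on $[-m_*,p_+]$, this proves (c). ∎

*Proof of Corollary 1.* Apply Theorem 1 with $\delta<m_*/2$, and put $L=2R+1$. The torus contains $\lfloor S/L\rfloor^2$ disjoint squares of side $L$. Each subset of them lifts to a periodic $R$-packing $Z$. The predictor $\xi^Z$ is then periodic, so it defines a predictor on the torus that is equivalent to $\alpha_0$. By (b), different subsets give different predictors. By linear independence, $\beta\mapsto(\langle\beta,X_i\rangle)_i$ maps onto $\mathbb R^{S^2}$, so each of these predictors arises from a slope function. ∎

### S3. Proofs of Proposition 1 and Theorems 2–3

*Proof of Proposition 1.* Put $d=m-m'$. Since the derivative of $\operatorname{artanh}x$ is at least $1+x^2$,

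$$
d_0(\operatorname{artanh}m_0-\operatorname{artanh}m_0')\ge d_0^2+d_0^4/12 .
$$

By stationarity, $|J\sum_{j\in N_0}\mathsf E\,d_0d_j|\le|\eta|\,\|d_0\|_2^2$. Therefore

$$
\mathsf E\big[d_0\{b(m)_0-b(m')_0\}\big]\ge(1-|\eta|)\|d_0\|_2^2+\|d_0\|_2^4/12 .
$$

The Cauchy–Schwarz inequality gives the claim. For nonrandom fields on a torus, apply it after a common uniform random translation. ∎

*Proof of Theorem 2.* Proposition 1 shows that $\eta>1$ is necessary. Sufficiency follows from (a) and (b) with $\delta$ small, so it remains to prove these.

Apply Theorem 1 with $\delta/2$. Let $V_i$ be iid uniform variables, and define the Matérn-type hard-core set

$$
Z=\{z:\ V_z>V_j\text{ whenever }0<|j-z|\le2R\}.
$$

This is an $R$-packing. Put $\xi=\xi^Z$ and $\alpha=\mathsf E\xi_0$. Let $X_i^\perp$ be any iid mean-zero curves that are orthogonal to $\beta$ and independent of $V$, and set

$$
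X_i=(\xi_i-\alpha)\,\beta/\|\beta\|^2+X_i^\perp . \tag{10}
$$

Then $\mathsf EX_i=0$ and $\alpha+\langle\beta,X_i\rangle=\xi_i$. Theorem 1(a) and (2) give (a). The set $Z\cap(i+\Lambda_t)$ is determined by $V$ on $i+\Lambda_{t+2R}$, so Theorem 1(c) shows that $X$ is exponentially local.

Let $W$ be the indicator that the origin lies in one of the squares. Then $\mathsf EW=(2R+1)^2/(4R+1)^2$, which differs from $1/4$ by at most $1/(4R)$. By stationarity and Theorem 1(b),

$$
\mathsf E\big[W|\kappa_0-\kappa^+|\big]
=\mathsf E\Big[\mathbf 1\{0\in Z\}\sum_{i\in\Lambda_R}|\kappa_i-\kappa^+|\Big]\le\frac\delta2\,\mathsf EW .
$$

When $W=0$ we have $|\kappa_0-\kappa^-|\le\delta/2$. The distance in (b) is thus at most $\delta/2+1/(4R)\le\delta$. ∎

*Proof of Theorem 3.* For a given testing problem, put $h=g(\tanh(\alpha_0/2))$ and $\Delta=\|b(m)_0-h\|_2$.

*Upper bounds.* Fix $i\in D$. Under the two hypotheses, the conditional logits at $i$ are bounded by $M+4|\eta|$ and differ by $2\{b(m)_i-h\}$. The Hellinger affinity of the two conditional laws of $Y_i$ is therefore at most $1-c\{b(m)_i-h\}^2$, whatever the other responses are.

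The marginal laws of the other responses have affinity at most $1$. After averaging over $X$, the two laws of $(X,Y_D)$ have affinity at most $1-c\Delta^2$. The likelihood ratio test on $N$ copies then has total error at most $e^{-cN\Delta^2}$. So $\lceil C\Delta^{-2}\rceil$ copies suffice.

If $|\eta|\le1$, Proposition 1 gives $\Delta\ge(2\sqrt v)^3/12$. This proves (a).

Now let $\eta>1$. Let $f$ be a Lipschitz function on $\mathbb R$ that equals $\operatorname{artanh}$ on $[-\tanh(M/2),\tanh(M/2)]$, and let $e_1,e_2$ be the unit vectors. Put $\hat m_i=m_i$ for $i_1<-r$, and define the later columns by

$$
\hat m_{i+e_1}=\{f(\hat m_i)-h\}/J-\hat m_{i-e_1}-\hat m_{i+e_2}-\hat m_{i-e_2}.
$$

The field $m$ satisfies the same recursion with $b(m)_i$ in place of $h$. Thus $E_k=\sup_{i_1\le k}\|m_i-\hat m_i\|_2$ satisfies $E_{-r-1}=0$ and $E_{k+1}\le CE_k+\Delta/J$.

By $r$-dependence, $\hat m_0$ is independent of $m_0$. Hence

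$$
2\sqrt v\le\{\operatorname{var}(m_0)\}^{1/2}\le\|m_0-\hat m_0\|_2\le e^{C(r+1)}\Delta .
$$

This gives the upper bound in (b).

*Lower bound.* Use the construction in the proof of Theorem 2. Choose $\delta$ so small that $|\alpha_0|\le M$, that $|\xi_i^{Z'}|\le M$ for every packing $Z'$, and that $\operatorname{var}(\kappa_0)>v$. The last condition can be met because the two-point law in Theorem 2(b) has variance $3m_*^2/16$.

For $t=\lfloor r/2\rfloor-2R$, define

$$
\xi_i^{(r)}=\xi_i^{Z\cap(i+\Lambda_t)} .
$$

This field is stationary and $r$-dependent, and $|\xi_i^{(r)}-\xi_i|\le C\theta^t$. Form a covariate from it as in (10), with intercept $\mathsf E\xi_0^{(r)}$. For large $r$, the resulting testing problem satisfies the constraints in the definition of $N(r)$.

Its field $b$ differs from $h$ by at most $C\theta^t$ at every site. By (2), the log likelihood ratio of $N$ copies is at most $2CN|D|\theta^t$ in absolute value. Every test therefore has total error at least $\exp(-2CN|D|\theta^t)$. It follows that $N(r)\ge c\,\theta^{-t}/|D|$, which is the lower bound in (b). ∎
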